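# HOW MANY ITERATIONS DOES A RATIONAL ACTIVATION COST? THE EXACT LOGIC OF RATIONAL GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Graph Neural Network (GNN) with ReLU activations expresses any depth-$d$ query of the logic GC2 in $d$ iterations, uniformly over all graphs. Recent work showed that rational GNNs miss one depth-two query at two iterations, and conjectured that they capture only a fragment called RGC2. We determine the power of rational GNNs at every number of iterations. First, depth-$d$ queries require exactly $2d-1$ iterations in the worst case. The lower bound allows arbitrary rational combine functions, real weights and embedding dimensions. Second, for every $T$ we define a logic $\mathrm{RGC2}_T$ and prove that it consists of exactly the first-order queries expressed in $T$ iterations by rational GNNs without real poles. A single activation attains both upper bounds. In particular the RGC2 conjecture is false, while the separation from ReLU holds at every fixed $T\ge2$.

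## 1 INTRODUCTION

A GNN expresses a vertex query *uniformly* if one network decides it on graphs of all sizes. Barceló et al. (2020) proved that the first-order queries expressible by sum-aggregation GNNs are those of graded modal logic, also called GC2; see Grohe (2021) and Kuusisto & Lutz (2026) for surveys. Their construction uses a piecewise linear activation to compute truth values exactly. Smooth activations generally only approximate truth values, and the errors accumulate over large neighborhoods. Khalife & Tonelli-Cueto (2025) showed that sigmoid and tanh GNNs miss some GC2 queries. For continuous GNNs with mean aggregation, Schönherr & Lutz (2026) identified the exact fragment that remains.

Rational activations approximate functions efficiently (Boullé et al., 2020), and their logic was first studied by Khalife (2023). The work closest to ours is Anonymous (2027). It shows that no rational GNN with two iterations expresses "all neighbors have degree at least two", and that rational GNNs express the fragment RGC2, in which no negation occurs under a quantifier. It leaves three problems open: unbounded combine functions with three or more iterations and vector embeddings, hard queries of arbitrary depth, and a matching logical upper bound, conjectured to be RGC2.

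**Main contributions.** We address all three problems by keeping track of the number of iterations.

1. For every $d\ge2$, an explicit depth-$d$ query is not expressed by any rational GNN with $2d-2$ iterations (Theorem 3.1). The case $d=2$ contains Theorem 3.3 of Anonymous (2027).
2. This is optimal: $2d-1$ iterations suffice for every depth-$d$ query (Theorem 3.2). This refutes the RGC2 conjecture and two earlier impossibility claims (Remark 3.3).
3. For every $T$, we characterize the first-order queries expressed in $T$ iterations by rational GNNs without real poles (Theorem 3.7).

Section 2 fixes the model, Section 3 states the results, Section 4 explains the proofs, and Section 5 lists what remains open. Complete proofs are in Appendices A–D.

## 2 PRELIMINARIES

### 2.1 Graph Neural Networks

Graphs are finite, simple and undirected, with a coloring $\lambda:V(G)\to[\ell]$. We write $N(v)$ for the neighborhood of $v$, and $0\in\mathbb N$.

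**Definition 2.1.** A *GNN with $T\ge1$ iterations* starts from the one-hot encoding $\xi^0(v)$ of $\lambda(v)$ and computes
$$\xi^{t+1}(v)=\mathsf{comb}_t\Big(\xi^t(v),\sum_{w\in N(v)}\xi^t(w)\Big)\in\mathbb R^{d_{t+1}},\qquad 0\le t<T,$$
with $d_T=1$. It *has activation $\sigma$* if each $\mathsf{comb}_t$ is a feedforward network with activation $\sigma$ and an affine last layer. It is *rational* if each coordinate of each $\mathsf{comb}_t$ is a quotient of real polynomials whose denominator is nonzero at every argument arising on a graph. It is *pole-free* if these denominators have no real zeros.

Every well-defined GNN with rational activations is rational. It is pole-free when the activations have no real poles.

### 2.2 The logic GC2 and uniform expressivity

GC2 formulas are built from color tests by Boolean connectives and the quantifiers $\exists^{\ge k}y\,(E(x,y)\wedge\phi(y))$. The *depth* of a formula is the nesting depth of its quantifiers.

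**Definition 2.2.** A GNN *expresses* a query $Q$ if there is $\varepsilon<1/2$ such that, on all graphs, $\xi^T(v)\ge1-\varepsilon$ where $Q$ holds and $\xi^T(v)\le\varepsilon$ where it fails.

ReLU GNNs express every depth-$d$ query in $d$ iterations (Barceló et al., 2020; in this form, Anonymous, 2027, Theorem 2.4).

Let $X_h$ be the set of colored rooted trees of height at most $h$, up to isomorphism. Thus $X_0=[\ell]$, and an element $c\langle M\rangle$ of $X_{h+1}$ consists of a root color $c$ and a finite multiset $M$ of *children* from $X_h$. For $S\subseteq X_h$, we write $\#S$ for the number of children in $S$.

The *unraveling* $U_h(v)\in X_h$ is the tree of non-backtracking walks of length at most $h$ from $v$. Its variant $U_h(v|w)$ forbids a first step to the neighbor $w$. Formally, $U_0(v)=U_0(v|w)=\lambda(v)$ and
$$U_{h+1}(v)=\lambda(v)\langle U_h(u|v):u\in N(v)\rangle,\qquad U_{h+1}(v|w)=\lambda(v)\langle U_h(u|v):u\in N(v)\setminus\{w\}\rangle.$$
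A standard induction shows that $\xi^h(v)$ equals the value of $\xi^h$ at the root of the graph $U_h(v)$.

## 3 MAIN RESULTS

Table 1 compares our results with earlier ones.

*Table 1: First-order queries expressed with a given number of iterations.*

| Combine functions | Iterations | Queries expressed | Reference |
|---|---|---|---|
| ReLU | $T$ | all GC2 of depth $T$ | Barceló et al. (2020) |
| Rational | $T$ | all RGC2 of depth $T$ | Anonymous (2027) |
| Rational | $2$ | not all GC2 of depth $2$ | Anonymous (2027) |
| Rational | $T$ | all GC2 of depth $\lceil T/2\rceil$, not all of depth $\lceil T/2\rceil+1$ | Theorems 3.1, 3.2 |
| Pole-free rational | $T$ | exactly $\mathrm{RGC2}_T$ | Theorem 3.7 |

### 3.1 The number of iterations

Consider the queries
$$Q_{1,p}(x):=\exists^{\ge p}y\,E(x,y),\qquad Q_{d+1,p}(x):=\forall y\,\big(E(x,y)\to Q_{d,p}(y)\big).$$
The query $Q_{d,p}$ has depth $d$. It says that every walk of length $d-1$ ends at a vertex of degree at least $p$. The query studied by Anonymous (2027) is $Q_{2,2}$.

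**Theorem 3.1 (Lower bound).** *Let $d\ge2$ and $p\ge3$. No rational GNN with at most $2d-2$ iterations expresses $Q_{d,p}$, whatever its embedding dimensions. The same holds for $p=2$ if the GNN is pole-free or if $d=2$.*

Our upper bounds use the pole-free activation $\sigma_*(x):=x^3+1/(1+x^2)$.

**Theorem 3.2 (Matching upper bound).** *Every GC2 query of depth $d\ge1$ is expressed by a GNN with activation $\sigma_*$ and $2d-1$ iterations.*

**Remark 3.3 (Earlier claims).** Theorem 3.2 contradicts the claim of Khalife (2023, Theorem 3.7) that some GC2 query escapes all rational GNNs. The claim that scalar embeddings cannot express $Q_{2,2}$ (Anonymous, 2027, Theorem 3.5) also fails. Take
$$\xi^1(v)=\deg v,\qquad \xi^2(v)=\frac1{1+4\big(\xi^1(v)-1\big)^2\big(\sum_{w\in N(v)}\xi^1(w)\big)^2},\qquad \xi^3(v)=1-\sum_{w\in N(v)}\xi^2(w).$$
A neighbor of $v$ of degree one contributes $1$ to the last sum. Any other neighbor contributes at most $1/(4(\deg v)^2)$. Hence $\xi^3\ge3/4$ where $Q_{2,2}$ holds, and $\xi^3\le0$ elsewhere.

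This example also refutes the RGC2 conjecture. An RGC2 query is a Boolean combination of queries preserved under adding vertices and edges, so it changes value finitely often along an increasing chain of trees. The query $Q_{2,2}$ can change value infinitely often.

### 3.2 The exact logic: the fragments $\mathrm{RGC2}_T$

Our fragments are read on the unraveling, so we describe them as families of sets of trees. Their atoms are properties that a polynomial GNN can test by an exact equation.

**Definition 3.4 (Closed sets).** Every subset of $X_0$ is *closed*. Let $c$ be a color and let $C_1,\dots,C_r,F\subseteq X_h$ be closed, with $r\ge0$. The *basic set* $[c;C_1,\dots,C_r;F]$ consists of the trees $c\langle M\rangle$ for which there are $x_i\in C_i$ such that the multisets $M$ and $\{x_1,\dots,x_r\}$ agree outside $F$. The closed subsets of $X_{h+1}$ are the finite, possibly empty, unions of basic sets.

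A basic set thus permits any number of children in $F$, and places the other children in $r$ slots. It resembles the cover modality of Janin & Walukiewicz (1995) and the multiset products of Finkel & Goubault-Larrecq (2009).

**Definition 3.5 (The fragment $\mathrm{RGC2}_T$).** Define families $\mathcal B^\kappa_h$ of subsets of $X_h$, for $h\ge\kappa$, and families $\mathcal R_t$ of subsets of $X_t$.

- $\mathcal B^\kappa_\kappa$ consists of the Boolean combinations of closed sets.
- $\mathcal B^\kappa_{h+1}$ consists of the Boolean combinations of root color tests and conditions $\#S\ge k$ with $S\in\mathcal B^\kappa_h$.
- For $t\le2$, $\mathcal R_t=\mathcal B^t_t$.
- For $t\ge3$, $\mathcal R_t$ consists of the Boolean combinations of root color tests and conditions
$$\#S\le k\ \wedge\ \#(S\cap S')\ge k',\qquad S\in\mathcal B^{\lfloor t/2\rfloor+1}_{t-1},\quad S'\in\mathcal R_{t-1},\quad k,k'\in\mathbb N.$$

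The queries of $\mathrm{RGC2}_T$ are those of the form "$U_T(v)\in S$" with $S\in\mathcal R_T$.

These queries are first-order, by Lemma C.1. Informally, counting and negation are unrestricted in the upper half of the tree, while only closed sets describe the lower half. The guard $\#S\le k$ allows this rule to restart at boundedly many children.

**Example 3.6.** With one color, $\mathrm{RGC2}_2$ consists of the Boolean combinations of the statements "at most $k$ neighbors have degree outside $F$", for finite $F\subset\mathbb N$. It contains "all neighbors have degree exactly two", but not $Q_{2,2}$.

**Theorem 3.7 (Exact logic).** *For every $T\ge1$ and every first-order query $Q$, the following are equivalent:*

1. *$Q$ is expressed by a pole-free rational GNN with $T$ iterations;*
2. *$Q$ is expressed by a GNN with activation $\sigma_*$ and $T$ iterations;*
3. *$Q\in\mathrm{RGC2}_T$.*

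## 4 PROOF OVERVIEWS

The negative results hide one exceptional branch among many ordinary ones, as do Khalife & Tonelli-Cueto (2025), Schönherr & Lutz (2026) and Anonymous (2027). Remark 3.3 shows why this is not enough here: a vertex that has learned the degree of the root can make its error small relative to that degree. However, computing the degree, sending it to distance $d-1$ and receiving an answer takes $2d-1$ iterations.

With fewer iterations, each branch is summarized by a vector that does not depend on the number of branches. We show that the summaries of ordinary and exceptional branches are Zariski dense in the same irreducible variety (Lemma B.2). We then show that a rational computation on such summaries cannot always detect one added branch (Lemma B.3). Together these facts give an exchange principle (Proposition B.4), from which Theorem 3.1 follows.

The positive results approximate truth values with an error that is polynomially small in the nearby degrees. Each quantifier costs one iteration and shrinks the radius of "nearby" by one, which gives $2d-1$. Closed sets avoid this loss because they are zero sets of polynomial features (Lemma C.2).

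For the converse in Theorem 3.7, we order trees by a move that changes a large multiplicity arbitrarily. The downward closed sets of this order are closed in the sense of Definition 3.4. Its equivalence classes are connected by steps to which the exchange principle applies.

## 5 DISCUSSION

Within first-order logic, rational combine functions cost iterations: $2d-1$ in place of $d$ in the worst case. Larger embeddings or larger combine networks cannot reduce this number. For pole-free GNNs, the cost of an individual query $Q$ is the least $T$ with $Q\in\mathrm{RGC2}_T$.

**Limitations.** Theorem 3.7 assumes the absence of real poles. When poles away from the evaluated arguments are allowed, we obtain the exact worst-case number of iterations, but not the exact logic for each $T$. The upper bounds use undirected edges and unbounded features, and we do not claim them for every rational activation. We do not revisit the bounded case (Anonymous, 2027, Theorem 3.4), and we make no claims about training.

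## REFERENCES

Anonymous. Are all efficient activations equally expressive? On the logic of rational graph neural networks. Submission to ICLR, 2027.

P. Barceló, E. V. Kostylev, M. Monet, J. Pérez, J. Reutter, and J.-P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.

N. Boullé, Y. Nakatsukasa, and A. Townsend. Rational neural networks. *NeurIPS*, 2020.

A. Finkel and J. Goubault-Larrecq. Forward analysis for WSTS, part I: Completions. *STACS*, 2009.

M. Grohe. The logic of graph neural networks. *LICS*, 2021.

P. Hall. On representatives of subsets. *Journal of the London Mathematical Society*, 10, 1935.

D. Janin and I. Walukiewicz. Automata for the modal μ-calculus and related results. *MFCS*, 1995.

S. Khalife. The logic of rational graph neural networks. arXiv:2310.13139, 2023.

S. Khalife and J. Tonelli-Cueto. Is uniform expressivity too restrictive? Towards efficient expressivity of GNNs. *ICLR*, 2025.

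A. Kuusisto and C. Lutz. Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011, 2026.

N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian Journal of Mathematics*, 10, 1958.

M. Schönherr and C. Lutz. Logical characterizations of GNNs with mean aggregation. *AAAI*, 2026.

## A ADDITIONAL FORMAL DEFINITIONS

**Contexts.** Multisets are written additively, so $kz$ denotes $k$ copies of a tree $z$. In a tree of $X_h$, a vertex at depth $i$ has *rank* $h-i$. For $1\le g\le h$, an *$(h,g)$-context* is a tree $\Gamma\in X_h$ with a marked vertex of rank $g$. For a multiset $M$ over $X_{g-1}$, the tree $\Gamma[M]\in X_h$ is obtained by attaching the members of $M$ as additional children of the marked vertex. We write $Q(x)$ for the value of $Q$ at the root of $x$.

**Fractions.** We add and compose quotients of polynomials by clearing denominators, without cancelling factors. The resulting denominator is then nonzero wherever the step-by-step evaluation is defined.

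**Zariski density.** Let $I(A)$ be the ideal of polynomials vanishing on $A\subseteq\mathbb R^D$. We use three elementary facts. Infinite subsets of $\mathbb R$ are Zariski dense. A product of dense subsets is dense in the product. If $I(A)$ is prime with real zero set $V$, then the ring $\mathbb R[V^n]$ of polynomial functions on $V^n$ is a domain.

**Matchings.** Suppose some vertices of a finite bipartite graph are *required*. A matching covering all of them exists if and only if every set $Y$ of required vertices lying on one side has at least $|Y|$ neighbors. This *matching criterion* combines the theorems of Hall (1935) and Mendelsohn & Dulmage (1958).

## B THE EXCHANGE PRINCIPLE AND PROOF OF THEOREM 3.1

### B.1 Two lemmas on rational sums

**Definition B.1.** A *scheme* is a finite sequence of quotients $f_i=p_i/q_i$ of real polynomials in $(s_1,\dots,s_{i-1},y)$, where $y\in\mathbb R^D$. On a finite multiset $\mu$ over $\mathbb R^D$ it computes the *registers*
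$$s_i(\mu)=\sum_{y\in\mu}f_i\big(s_1(\mu),\dots,s_{i-1}(\mu),y\big).$$
It is *defined over* a set $A$ if no denominator vanishes in this computation for any nonempty multiset over $A$. We write $s(\mu)$ for the vector of all registers, and write $f_i(s,y)$ although only the first $i-1$ registers occur.

Fix $K\ge1$ and $k^*\in\mathbb N$. A multiset over $\mathbb N$ is *regular* if it has at least $K$ members and all of them are at least $K$. It is *spoiled* if it is the sum of a regular multiset and at least $K$ copies of $k^*$.

**Lemma B.2.** *Consider a scheme defined over $\mathbb N_{\ge K}\cup\{k^*\}$. Let $A$ and $B$ be the sets of values $s(\mu)$ for regular and for spoiled $\mu$, respectively. Then $I(A)=I(B)$, and this ideal is prime.*

*Proof.* On multisets $\sum_{j=1}^n\nu_j\{k_j\}$, the registers are given by a rational map $\Phi_n(\nu,k)$. Its denominators do not vanish when the $\nu_j$ are positive integers and $k_j\in\mathbb N_{\ge K}\cup\{k^*\}$. The ideal $I_n=\{f:f\circ\Phi_n=0\}$ is prime, being the kernel of a homomorphism into a field.

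Splitting a weight $\nu_1\ge2$ in two, and using density, gives $I_{n+1}\subseteq I_n$. So $I=\bigcap_nI_n$ is an intersection of a chain of primes, hence prime. Every $f\in I$ vanishes on $A\cup B$. Density of $(\mathbb N_{\ge K})^{2n}$ gives $I(A)\subseteq I_n$ for all $n$. Therefore $I=I(A)\subseteq I(B)$.

Now let $f\in I(B)$, and put $q^*(s)=\prod_iq_i(s,k^*)$. This polynomial is nonzero on $B$, so $q^*\notin I$. Let $\mu$ be regular with $q^*(s(\mu))\ne0$. The recursion
$$\gamma_i(\nu)=\sum_{k\in\mu}f_i(\gamma(\nu),k)+\nu f_i(\gamma(\nu),k^*)$$
defines a rational curve $\gamma$. By induction on $i$, it has no pole at $0$, and $\gamma(0)=s(\mu)$. For integers $\nu\ge K$ we have $\gamma(\nu)\in B$. Hence $f\circ\gamma=0$, and so $f(s(\mu))=0$. Thus $fq^*\in I$, and primality gives $f\in I$. ∎

**Lemma B.3.** *Let $A,B\subseteq\mathbb R^D$ have the same prime vanishing ideal. Consider a scheme defined over $A\cup B$, and a polynomial $P$ with $P(s(\mu))\ne0$ for every nonempty multiset $\mu$ over $A\cup B$. Then there are $b\in B$ and a multiset $\mu$ over $A$ with at least $K$ members such that $P(s(\mu))$ and $P(s(\mu+\{b\}))$ have the same sign.*

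*Proof.* **Setup.** Let $V$ be the common Zariski closure of $A$ and $B$, and write $(y_1,\dots,y_n)$ for the coordinates on $V^n$. Put $R_n=\mathbb R[V^n][\nu_1,\dots,\nu_n]$. In the fraction field of $R_n[\delta]$, define
$$s_i^n=\delta^{-1}\sum_{j=1}^n\nu_j\,\frac{p_i(s^n,y_j)}{q_i(s^n,y_j)}.\tag{1}$$
Call a point *admissible* if all $y_j$ lie in $A\cup B$ and all $\nu_j/\delta$ are positive integers. By induction on $i$, the element $q_i(s^n,y_j)$ is defined and nonzero at admissible points. So (1) makes sense, and its value at such a point is $s_i\big(\sum_j(\nu_j/\delta)\{y_j\}\big)$.

Let $\operatorname{ord}$ be the order of the Laurent expansion in $\delta$. Let $\mathcal O_n$ be the localization of $R_n[\delta]$ at the prime ideal $(\delta,\nu_n)$. Setting $\nu_n=0$ defines a homomorphism $\rho$ on $\mathcal O_n[1/\delta]$. A nonzero $f\in\mathcal O_n[1/\delta]$ has the form $\delta^{\operatorname{ord}f}g/g'$, where $g,g'\in R_n[\delta]$, $\delta\nmid g$ and $g'\notin(\delta,\nu_n)$. Consequently
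$$\operatorname{ord}f\le\operatorname{ord}\rho f,\quad\text{with equality if and only if }\delta^{-\operatorname{ord}f}f\text{ is a unit of }\mathcal O_n.\tag{2}$$

We prove the following statement by induction on $i$.

$(*_i)$ There is an integer $m_i$ such that, for all large $n$, $\delta^{m_i}s_i^n\in\mathcal O_n$ and $\rho s_i^n=s_i^{n-1}$.

**Claim.** *Let $q(s,y)$ be a polynomial involving only registers that satisfy $(*)$, with $q(s^n,y_1)\neq0$ for all $n$. There is an integer $o$ such that, for all large $n$ and all $j\le n$, the element $\delta^{-o}q(s^n,y_j)$ is a unit of $\mathcal O_n$.*

Since $s^n$ is invariant under permuting the indices $j$, the order $o_n=\operatorname{ord}q(s^n,y_j)$ does not depend on $j\le n$. For large $n$, property $(*)$ bounds $o_n$ from below and gives $\rho\,q(s^n,y_j)=q(s^{n-1},y_j)$. Applying (2) with $j=1$ yields $o_n\le o_{n-1}$. So $o_n$ is eventually equal to a constant $o$, and (2) proves the claim for $j<n$.

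For $j=n$, note that $s^{n-1}$ does not involve $y_n$. The Laurent coefficients of $q(s^{n-1},y_n)$ therefore lie in $\operatorname{Frac}(R_{n-1})\otimes\mathbb R[V]$. We may substitute $y_1$ for $y_n$ in them, and zero coefficients remain zero. Thus, for large $n$,
$$o=o_n\le\operatorname{ord}q(s^{n-1},y_n)\le\operatorname{ord}q(s^{n-1},y_1)=o.$$
Equality holds in (2), which proves the claim.

**Induction step.** Apply the claim to $q_i$. The quotients in (1) then lie in $\delta^{-m}\mathcal O_n$ for some $m$ independent of $j$ and of large $n$. The map $\rho$ kills the last summand of (1), and takes the others to the summands of $s_i^{n-1}$. This proves $(*_i)$.

**Conclusion.** Apply the claim to $P$ and fix a large $n\ge2$. We obtain $g,g'\in R_n[\delta]\setminus(\delta,\nu_n)$ with
$$P(s^n)=\delta^og/g',\qquad P(s^{n-1})=\delta^o\rho g/\rho g'.$$
By density, choose positive integers $\nu_1,\dots,\nu_{n-1}$, points $y_1,\dots,y_{n-1}\in A$ and $y_n=b\in B$ such that $gg'\neq0$ at $\delta=\nu_n=0$. With these choices, $g/g'$ is a function $H(\delta,\nu_n)$ that is continuous and nonzero near $(0,0)$. For a large integer $L$ and $\mu=\sum_{j<n}L\nu_j\{y_j\}$,
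$$P(s(\mu))=L^{-o}H(1/L,0),\qquad P(s(\mu+\{b\}))=L^{-o}H(1/L,1/L).$$
These two numbers have the same sign. ∎

### B.2 Application to GNNs

**Proposition B.4 (Exchange principle).** *Let a rational GNN with $T$ iterations express $Q$. Let $\Gamma$ be a $(T,t)$-context, let $\Theta$ be an $(h-1,g)$-context, and let $z\in X_{g-1}$. For a multiset $\mu$ over $\mathbb N$, let $\alpha(\mu)$ be the multiset of trees $\Theta[kz]$, $k\in\mu$. Suppose that either*

- *(I) $2h\le t+2$ and $\beta(\mu):=\Delta[\alpha(\mu)]$ for a $(t-1,h)$-context $\Delta$, or*
- *(II) $t=h=2$ and $\beta(\mu):=\alpha(\mu)$.*

*Suppose also that the GNN is pole-free, or $k^*\ge1$, or $g=1$. Then there are $m\ge K$, regular $\mu_1,\dots,\mu_m$ and a spoiled $\mu_0$ such that*
$$Q\big(\Gamma[\beta(\mu_1)+\dots+\beta(\mu_m)]\big)=Q\big(\Gamma[\beta(\mu_0)+\beta(\mu_1)+\dots+\beta(\mu_m)]\big).$$
*The same holds with "regular" and "spoiled" exchanged.*

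*Proof.* In a tree of $X_T$, call a state $\xi^i(w)$ *relevant* if $i$ is at most the rank of $w$. The output at the root is relevant, and relevant states are computed from relevant states only.

**Summaries.** In $\Gamma[\beta(\mu)]$, let $Z(\mu)$ list the sums $\sum_w\xi^i(w)$ for $0\le i\le h-1$, where $w$ ranges over the roots of the trees in $\alpha(\mu)$. Each such $w$ is at distance $t-h+1\ge h-1$ from the marked vertex $v$ of $\Gamma$. Attaching further children to $v$ therefore does not change $U_{h-1}(w)$, and so does not change these sums.

**A scheme for $Z$.** Take the coordinates of $Z(\mu)$, ordered by $i$, as registers. By induction on $i$, every relevant state of time $i$ outside $\alpha(\mu)$ is a fixed rational expression in the registers of times less than $i$. Likewise, every relevant state of time $i$ inside a copy of $\Theta[kz]$ is a fixed rational expression in those registers and $k$. Indeed, the $k$ copies of $z$ have identical states, so $k$ enters only as a multiplier of the state of their roots. Summing the expressions for the root of $\Theta[kz]$ over $k\in\mu$ gives a scheme.

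This scheme is defined over $\mathbb N_{\ge K}\cup\{k^*\}$ and computes $Z$. For $k\ge1$, every argument given to a combine function really occurs in the tree. For $k=0$, the expressions also contain the states of an absent copy of $z$, whose contribution is multiplied by zero. These states are finite if the GNN is pole-free. If $g=1$, the only such state is the constant $\xi^0$.

By Lemma B.2, the sets $A=\{Z(\mu):\mu\text{ regular}\}$ and $B=\{Z(\mu):\mu\text{ spoiled}\}$ have the same prime ideal.

**A scheme for the output.** Consider $\Gamma[\sum_j\beta(\mu_j)]$, where each $\mu_j$ is regular or spoiled. Take as new registers the sums of $\xi^i$, for $0\le i\le t-1$, over the children attached to $v$. They are computed by a scheme on the multiset of the $Z(\mu_j)$. In case (II), they are simply $\sum_jZ(\mu_j)$. In case (I), repeat the induction above for the vertices of $\Gamma$ and of the copies of $\Delta$. The vector $Z(\mu_j)$ supplies what the marked vertex of the $j$th copy receives from $\alpha(\mu_j)$.

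All arguments now occur in an actual tree, so this scheme is defined over $A\cup B$. For the same reason, the output minus $1/2$ equals $p(s)/q(s)$ for fixed polynomials $p,q$ with $q(s)\ne0$. Thus $P=pq$ is nonzero on these registers, and its sign determines $Q$. Apply Lemma B.3 to $(A,B)$ and to $(B,A)$. ∎

*Proof of Theorem 3.1.* Suppose such a GNN exists. By adding iterations that copy the output, assume $T=2d-2$. Use a single color, and set
$$t=T,\qquad h=d,\qquad g=d-1,\qquad K=p,\qquad k^*=p-2.$$
Let $\Gamma$, $\Theta$ and $z$ be single vertices, so that $\Theta[kz]$ is a star with $k$ leaves. For $d=2$, use case (II). For $d\ge3$, use case (I), where $\Delta\in X_{2d-3}$ is the complete $p$-ary tree of height $d-1$, marked at a vertex of depth $d-3$. That vertex has rank $d$, and $2h=t+2$. The last hypothesis of Proposition B.4 holds in each case of the theorem.

In the resulting trees, the centers of the stars have depth $d-1$. If all $\mu_j$ are regular and $m\ge p$, then every vertex of depth at most $d-1$ has at least $p$ children, so $Q_{d,p}$ holds. Adding $\beta(\mu_0)$ for a spoiled $\mu_0$ creates a vertex of degree $p-1$ at depth $d-1$, so $Q_{d,p}$ fails. This contradicts Proposition B.4. ∎

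## C PROOFS OF THE POSITIVE RESULTS

### C.1 Closed sets are polynomial zero sets

For a basic set $[c;C_1,\dots,C_r;F]\subseteq X_{h+1}$ and $J\subseteq[r]$, put $C_J=\bigcup_{i\in J}C_i$. Call an index $i$ *mandatory* if $C_i\cap F=\emptyset$.

**Lemma C.1.** *A tree with root color $c$ belongs to this basic set if and only if*
$$\#\big(X_h\setminus(F\cup C_{[r]\setminus J})\big)\le|J|\quad\text{for all }J\subseteq[r],\tag{3}$$
$$\#C_J\ge|J|\quad\text{for all sets }J\text{ of mandatory indices}.\tag{4}$$
*Consequently, every closed subset of $X_{h+1}$ is a Boolean combination of color tests and conditions $\#(X_h\setminus F')\le k$ with $F'$ closed.*

*Proof.* Join each child outside $F$ to the indices $i$ for which it lies in $C_i$. Membership means that some matching covers all these children and all mandatory indices, because an unmatched index needs a witness in $C_i\cap F$. Conditions (3) and (4) are the two sides of the matching criterion.

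For the last statement, (3) with $J=[r]$ gives $\#(X_h\setminus F)\le r$, and in (4) we have $\#C_J=\#(X_h\setminus F)-\#(X_h\setminus(F\cup C_J))$. ∎

Let $\mathcal P_0$ be the algebra of functions $X_0\to\mathbb Q$. Let $\mathcal P_{h+1}$ be the $\mathbb Q$-algebra of functions on $X_{h+1}$ generated by the root color indicators and the maps $c\langle M\rangle\mapsto\sum_{x\in M}f(x)$, for $f\in\mathcal P_h$. By induction, every element of $\mathcal P_h$ has a positive multiple that is integer-valued.

For $f\in\mathcal P_h$, let $e_j(f)$ be the $j$th elementary symmetric function of the values of $f$ on the children. Newton's identities give $e_j(f)\in\mathcal P_{h+1}$.

**Lemma C.2.** *(a) Every closed $F\subseteq X_h$ is the zero set of an $\mathbb N$-valued function $p_F\in\mathcal P_h$. (b) For any two disjoint closed subsets of $X_h$, some element of $\mathcal P_h$ equals $1$ on the first and $0$ on the second.*

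*Proof.* Both statements are clear for $h=0$. Assume them for $h$. For $f\in\mathcal P_h$, let $\operatorname{Rem}_{r,n}(f)$ be the remainder of $\sum_{j=0}^re_j(f)\tau^j$ modulo $(1+\tau)^n$. Its coefficients lie in $\mathcal P_{h+1}$. If $f$ is nonzero on at most $r$ children, the polynomial being divided is $\prod_{x\in M}(1+\tau f(x))$.

(a) Products and sums of squares show that zero sets are preserved by finite unions and intersections. Squaring and scaling make the defining function $\mathbb N$-valued. So it suffices to write (3) and (4) as equations.

For closed $F'$, the condition $\#(X_h\setminus F')\le k$ is the equation $e_{k+1}(p_{F'})=0$. This handles (3).

For (4), take $f_0\in\mathcal P_h$ equal to $1$ on $C_J$ and $0$ on $F$, and put $f=f_0^2+2p_{C_J}p_F$. Then $f$ vanishes on $F$ and equals $1$ exactly on $C_J$. Under (3), it is nonzero on at most $r$ children. So $\#C_J\ge|J|$ is then equivalent to $\operatorname{Rem}_{r,|J|}(f)=0$.

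(b) If $f_{ij}$ is $1$ on $B_i$ and $0$ on $B'_j$, then $1-\prod_i(1-\prod_jf_{ij})$ separates $\bigcup_iB_i$ from $\bigcup_jB'_j$. Different root colors are separated by a color indicator. It remains to treat disjoint basic sets
$$B=[c;C_1,\dots,C_r;F],\qquad B'=[c;C'_1,\dots,C'_{r'};F'].$$
Join $i\in[r]$ to $j\in[r']$ if $C_i\cap C'_j\neq\emptyset$. Call an index required if its set is disjoint from $F\cup F'$.

Suppose a matching covers all required indices. Choose $x_i=x'_j\in C_i\cap C'_j$ for matched pairs. For unmatched indices, choose $x_i\in C_i$ and $x'_j\in C'_j$ inside $F\cup F'$. The multisets $\{x_i\}$ and $\{x'_j\}$ agree outside $F\cup F'$. Hence some finite $M$ agrees with the first outside $F$ and with the second outside $F'$. Then $c\langle M\rangle\in B\cap B'$, a contradiction.

By the matching criterion, after possibly exchanging $B$ and $B'$, some set $J\subseteq[r]$ of required indices has a neighborhood $J'$ with $|J'|<|J|$. Choose $f\in\mathcal P_h$ equal to $1$ on $C_J$ and to $0$ on the disjoint closed set $F\cup F'\cup\bigcup_{j\notin J'}C'_j$.

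On $B$, the polynomial $\prod_{x\in M}(1+\tau f(x))$ has degree at most $r$ and is divisible by $(1+\tau)^{|J|}$. On $B'$, it has degree less than $|J|$ and constant term $1$. So the constant term of $\operatorname{Rem}_{r,|J|}(f)$ is $0$ on $B$ and $1$ on $B'$. Subtracting it from $1$ gives the other order. ∎

### C.2 Approximating truth values

Let $\mathcal F_0$ consist of the functions of the color of a vertex. For $t\ge1$, let $\mathcal F_t$ consist of the vertex functions computed by GNNs with activation $\sigma_*$ and $t$ iterations.

The odd and even parts of $\sigma_*$ are $x^3$ and $1/(1+x^2)$. Finite differences of $x^3$ give $x$ and $x^2$, and hence products. Running networks in parallel, we see that $\mathcal F_t$ is an algebra closed under $f\mapsto1/(1+f^2)$. If $f\in\mathcal F_t$, then both $f$ and $v\mapsto\sum_{w\in N(v)}f(w)$ lie in $\mathcal F_{t+1}$.

**Lemma C.3.** *Let $f\in\mathcal P_h$. Then $v\mapsto f(U_h(v))$ lies in $\mathcal F_h$. Moreover, on all edges, $f(U_h(v|w))=\sum_ia_i(v)b_i(w)$ for finitely many fixed $a_i,b_i\in\mathcal F_h$.*

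*Proof.* Both properties hold for color indicators and are preserved by linear combinations and products. Assume them for $f\in\mathcal P_h$, and consider the generator that sums $f$ over the children. Its value on $U_{h+1}(v)$ is $\sum_ib_i(v)\sum_{u\in N(v)}a_i(u)$, which lies in $\mathcal F_{h+1}$. Its value on $U_{h+1}(v|w)$ is the same quantity minus $\sum_ia_i(w)b_i(v)$. ∎

Put $D_0=2$ and $D_{j+1}(v)=D_j(v)+\sum_{w\in N(v)}D_j(w)$. Then $D_j\in\mathcal F_j$ and $2\le D_j\le D_{j+1}$. Also $D_j(v)\ge\deg v$ for $j\ge1$, and $D_{j+1}(w)\ge D_j(v)$ for $w\in N(v)$. Therefore
$$\sum_{w\in N(v)}D_{j+1}(w)^{-n-1}\le D_j(v)^{-n}\qquad(j\ge1).\tag{5}$$

For $t\ge1$ and $0\le j\le t$, let $\mathcal A(t,j)$ be the class of queries $\phi$ with the following property: for every $n$, some $[0,1]$-valued $f\in\mathcal F_t$ satisfies $|f-\phi|\le D_j^{-n}$ on all graphs. This class grows when $t$ increases or $j$ decreases. Its members are expressed in $t$ iterations, by taking $n=2$. We write $\#\phi$ for the number of neighbors satisfying $\phi$.

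**Lemma C.4.**

1. *$\mathcal A(t,j)$ contains the color tests and is closed under Boolean operations.*
2. *If $p\in\mathcal F_t$ is integer-valued, then "$p=0$" lies in $\mathcal A(t,t)$.*
3. *If $j\ge1$ and $\phi\in\mathcal A(t,j+1)$, then "$\#\phi\ge k$" lies in $\mathcal A(t+1,j)$.*
4. *If $\phi\in\mathcal A(t,2)$ and $\psi\in\mathcal A(t,0)$, then "$\#\phi\le k\wedge\#(\phi\wedge\psi)\ge k'$" lies in $\mathcal A(t+1,0)$.*

*Proof.* For item 1, use $1-f$ and $ff'$. Errors at most add, and $2D_j^{-n-1}\le D_j^{-n}$. For item 2, use $1/(1+(D_t^np)^2)$.

For the other items we use a pole-free variant of the interpolant in Anonymous (2027, Lemma C.1). Thresholds equal to zero are trivial. For $k\ge1$ and $\Lambda\ge2$, put
$$\pi_k(x)=2^k\prod_{i=0}^{k-1}(x-i),\qquad H_{k,\Lambda}(x)=1-\frac1{1+(\Lambda\pi_k(x))^2}.$$
Let $m\in\mathbb N$ and $|x-m|\le\Lambda^{-2}(2k)^{-k}$. If $m\ge k$, then $|\pi_k(x)|\ge1$. If $m<k$, then $|\pi_k(x)|\le\Lambda^{-2}$. In both cases
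$$\big|H_{k,\Lambda}(x)-\mathbf 1[m\ge k]\big|\le\Lambda^{-2}.\tag{6}$$

For item 3, (5) lets us approximate $\#\phi$ by a function $x\in\mathcal F_{t+1}$ with error at most $D_j^{-n'}$, for any $n'$. Take $\Lambda=D_j^n$ and $n'\ge2n+k\log_2(2k)$, and apply (6).

For item 4, let $f$ and $f'$ approximate $\phi$ and $\psi$. We have $|ff'-\phi\psi|\le|f-\phi|+\phi\,|f'-\psi|$. Wherever $\#\phi\le k$, this and (5) show that $x=\sum_{w\in N(v)}f(w)f'(w)$ can be made to approximate $\#(\phi\wedge\psi)$ within any prescribed positive constant. Multiply $H_{k',2^n}(x)\in[0,1]$ by an approximation of "$\#\phi\le k$" from item 3. By (6), the product approximates the query within an arbitrarily small constant everywhere. ∎

*Proof of Theorem 3.2.* A query of depth at most one is a Boolean combination of color tests and conditions $\#\phi=m$, where $\phi$ has depth zero. By items 1 and 2 of Lemma C.4, it lies in $\mathcal A(d,d)$. By items 1 and 3 and induction, queries of depth at most $i\le d$ lie in $\mathcal A(d+i-1,d-i+1)$. Take $i=d$. ∎

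### C.3 Proof of Theorem 3.7, (3) ⇒ (2)

Call $S\subseteq X_h$ *$(t,j)$-good* if it satisfies two requirements:

- the query "$U_h(v)\in S$" lies in $\mathcal A(t,j)$;
- on edges, "$U_h(v|w)\in S$" is a fixed Boolean combination of $\mathcal A(t,j)$-queries, each evaluated at $v$ or at $w$.

Color tests are good. Goodness is preserved by Boolean operations, by increasing $t$ and by decreasing $j$.

Let $n_S(v)$ be the number of $u\in N(v)$ with $U_h(u|v)\in S$. The count $\#S$ equals $n_S(v)$ on $U_{h+1}(v)$. On $U_{h+1}(v|w)$ it equals
$$n_S(v)-\mathbf 1[U_h(w|v)\in S].\tag{7}$$
If $S$ is good, we can split into cases according to the indicator in (7). So in each step below, the second requirement follows from the first, applied with shifted thresholds.

**Step 1.** *Closed subsets of $X_h$ are $(t,t)$-good for $t\ge\max(h,1)$.* We use induction on $h$, the case $h=0$ being color tests. For closed subsets of $X_{h+1}$, Lemma C.1 reduces the claim to conditions $\#S\le k$, where $S=X_h\setminus F$ and $F$ is closed. The set $S$ is good by induction. The condition $n_S(v)\le k$ says that $e_{k+1}(p_F)$ vanishes on $U_{h+1}(v)$. It lies in $\mathcal A(t,t)$ by Lemmas C.3 and C.4(2).

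**Step 2.** *If $j\ge1$ and $S$ is $(t,j+1)$-good, then "$\#S\ge k$" is $(t+1,j)$-good.* Take the Boolean description of "$U_h(u|v)\in S$", and split into cases according to the values of the queries evaluated at $v$. In each case $n_S(v)=\#\phi$ for a fixed $\phi\in\mathcal A(t,j+1)$. Apply Lemma C.4(3).

**Step 3.** *If $S$ is $(t,2)$-good and $S'$ is $(t,0)$-good, then "$\#S\le k\wedge\#(S\cap S')\ge k'$" is $(t+1,0)$-good.* Use the same case split and Lemma C.4(4).

Now let $t\ge3$ and $\kappa=\lfloor t/2\rfloor+1$. By Steps 1 and 2, the sets in $\mathcal B^\kappa_{\kappa+i}$ are $(\kappa+i,\kappa-i)$-good for $0\le i<\kappa$. For $i=t-1-\kappa$ we have $\kappa-i=2\kappa-t+1\ge2$. Hence the sets in $\mathcal B^\kappa_{t-1}$ are $(t-1,2)$-good. By induction on $t$, using Step 1 for $t\le2$ and Step 3 afterwards, every set in $\mathcal R_t$ is $(t,0)$-good. Thus $\mathrm{RGC2}_T\subseteq\mathcal A(T,0)$. ∎

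## D PROOF OF THEOREM 3.7: THE CONVERSE

The implication (2) ⇒ (1) is immediate, so it remains to prove (1) ⇒ (3). Let a pole-free rational GNN with $T$ iterations express a first-order query $Q$. The value of $Q$ at any vertex $v$ is then $Q(U_T(v))$. We must show that $\{x\in X_T:Q(x)=1\}\in\mathcal R_T$.

Let $K$ exceed the quantifier rank of $Q$. On each $X_h$, let $\sim$ be the equivalence relation generated by $\Theta[Kz]\sim\Theta[(K+1)z]$, for all contexts $\Theta$ and trees $z$. By induction on $h$, it has finitely many classes. The query $Q$ is $\sim$-invariant: in the Ehrenfeucht–Fraïssé game, Duplicator answers a move in an untouched copy of $z$ with the same move in an untouched copy.

### D.1 An order on trees

A *move* $x\to y$ replaces $x=\Theta[Kz]$ by $y=\Theta[kz]$, for some $k\in\mathbb N$. Write $y\preceq x$ if $y$ is reachable from $x$ by zero or more moves, and put ${\downarrow}x=\{y:y\preceq x\}$. Write $x\equiv y$ if $x\preceq y\preceq x$.

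Moves can change any multiplicity of at least $K$ into any other multiplicity. In particular $\sim$ implies $\equiv$. So each $X_h$ has finitely many $\equiv$-classes and finitely many sets ${\downarrow}x$.

**Lemma D.1.** *Each set ${\downarrow}x\subseteq X_h$ is closed. Hence each $\equiv$-class of $X_h$ lies in $\mathcal B^h_h$.*

*Proof.* We use induction on $h$, the case $h=0$ being trivial. Let $y=c\langle M\rangle\in X_{h+1}$. Call a child *frequent* if at least $K$ children lie in its $\equiv$-class. Let $y_1,\dots,y_r$ be the other children, and let $F$ be the union of the sets ${\downarrow}z$ over the frequent children $z$. The basic set
$$B_y=[c;{\downarrow}y_1,\dots,{\downarrow}y_r;F]$$
contains $y$. Only finitely many different sets $B_y$ arise.

We show that $B_y\subseteq{\downarrow}y$. Let $c\langle M'\rangle\in B_y$, with witnesses $y'_i\preceq y_i$. Starting from $y$, turn each $y_i$ into $y'_i$, and make equivalent frequent children identical. The children now agree with $M'$ outside $F$.

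Next consider each $z'\in F$ that occurs among these children or in $M'$. Create $K$ new copies of a frequent child $z\succeq z'$, and turn them into $z'$. Once this is done for all such $z'$, each of them has multiplicity at least $K$, which we change to its multiplicity in $M'$.

It follows that ${\downarrow}x=\bigcup_{y\preceq x}B_y$ is closed. Finally, two trees are $\equiv$-equivalent exactly when they lie in the same sets ${\downarrow}x$. ∎

An *absorption pair of rank $g$* is a pair $(\Delta[Ka],\Delta[Ka+Kb])$, where $a\to b$ and the marked vertex of the context $\Delta$ has rank $g$. Necessarily $g\ge2$, since $X_0$ admits no moves. On each $X_h$, let $\simeq$ be the equivalence relation generated by $\sim$ and the absorption pairs. Replacing a subtree by a $\simeq$-equivalent one preserves the $\simeq$-class of a tree.

**Lemma D.2.** *If $x\equiv y$, then $x\simeq y$.*

*Proof.* Say that $a$ *absorbs* $b$ if $\Delta[Ka]\simeq\Delta[Ka+b]$ for all contexts $\Delta$. This relation is reflexive. It is also transitive: if $a$ absorbs $b$ and $b$ absorbs $b'$, then
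$$\Delta[Ka]\simeq\Delta[Ka+Kb]\simeq\Delta[Ka+Kb+b']\simeq\Delta[Ka+b'].\tag{8}$$
If $a\to b$, then $\Delta[Ka+b]\simeq\Delta[Ka+Kb+b]\sim\Delta[Ka+Kb]\simeq\Delta[Ka]$. Hence $a$ absorbs every $b\preceq a$.

We now use induction on the height, the case $X_0$ being trivial. Let $x\equiv y$ in $X_{h+1}$, and fix a cycle of moves through $x$ and $y$. Each move either replaces one child $a$ by some $b\preceq a$, or is a *root move*, which changes the multiplicity of a child $z$ present at least $K$ times. Let $F$ be the union of the sets ${\downarrow}z$ over the root moves of the cycle.

If $W\subseteq X_h\setminus F$ is upward closed, no move of the cycle increases $\#W$. So $\#W$ is constant along the cycle. Each $\equiv$-class outside $F$ is a difference of two such sets, so its count is constant too. Taking $W=X_h\setminus F$ shows that no child passes from outside $F$ into $F$.

Let $E$ be a maximal $\equiv$-class in $F$. It contains the tree $z$ of some root move, so $\#E\ge K$ at some point of the cycle. By maximality and the preceding paragraph, $\#E$ can increase only through a root move on a member of $E$, and such a move requires $\#E\ge K$. Hence $\#E\ge K$ throughout the cycle.

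By induction, we may replace all children of $x$ and $y$ by fixed representatives of their $\equiv$-classes. The two trees then have the same root color and the same children outside $F$. Both have at least $K$ copies of each maximal representative in $F$. Keeping $K$ copies of each, and absorbing all other children in $F$, reduces both to the same tree. ∎

### D.2 The induction

Call $x,y\in X_t$ *interchangeable* if, in any tree of $X_T$, replacing a subtree $x$ rooted at a vertex of rank $t$ by $y$ preserves $Q$. We prove the following for $1\le t\le T$.

> There is a finite partition $\Sigma_t$ of $X_t$ into sets of $\mathcal R_t$ such that trees in the same block are interchangeable.

For $t=T$, this makes $\{x:Q(x)=1\}$ a union of blocks, which proves the theorem.

Suppose $a=\Theta[Kz]\to b=\Theta[k^*z]$. In the notation of Proposition B.4, a tree containing $\alpha(\mu)$ is $\sim$-equivalent to the tree with $Ka$ in its place if $\mu$ is regular, and to the tree with $Ka+Kb$ in its place if $\mu$ is spoiled. We use this in both cases below.

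**Case $t\le2$.** Let $\Sigma_t$ be the partition into $\equiv$-classes. They lie in $\mathcal R_t$ by Lemma D.1. By Lemma D.2, it suffices to show that absorption pairs in $X_t$ are interchangeable. Such pairs exist only for $t=2$, with the root as the marked vertex. Proposition B.4(II) gives $Q(\Gamma[Ka])=Q(\Gamma[Ka+Kb])$ for every $(T,2)$-context $\Gamma$, as required.

**Case $t\ge3$.** Put $\kappa=\lfloor t/2\rfloor+1$. For multisets over $X_{t-1}$, write $M\approx M'$ if $Q(\Gamma[M])=Q(\Gamma[M'])$ for all $(T,t)$-contexts $\Gamma$. This equivalence is preserved by adding a multiset to both sides. For $x,y\in X_{t-1}$, define
$$x\bowtie y\quad\Longleftrightarrow\quad Kx\approx Kx+y\ \text{ and }\ Ky\approx Ky+x.$$
This relation is symmetric and contains $\sim$. It is transitive by the computation in (8). It also contains every absorption pair of rank $h\le\kappa$: since $2h\le t+2$, the two versions of Proposition B.4(I) give the two required equivalences.

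Let $\Pi_\kappa$ be the partition of $X_\kappa$ into $\equiv$-classes. For $h\ge\kappa$, let $\Pi_{h+1}$ classify the trees of $X_{h+1}$ by their root color and the numbers $\min(K,\#S)$, $S\in\Pi_h$. These partitions are finite, and the blocks of $\Pi_h$ lie in $\mathcal B^\kappa_h$ by Lemma D.1.

Two trees in one block of $\Pi_h$ are connected by $\sim$ and by absorption pairs of rank at most $\kappa$. For $h=\kappa$, this is Lemma D.2. For larger $h$, replace the children by representatives of their blocks, and then reduce multiplicities above $K$. Hence
$$x\bowtie y\quad\text{whenever }x\text{ and }y\text{ lie in one block of }\Pi_{t-1}.\tag{9}$$

Let $L$ be $K$ times the number of $\sim$-classes of $X_{t-1}$. Define $\Sigma_t$ by recording the root color and, for each $S\in\Pi_{t-1}$:

- whether $\#S\ge L$;
- if $\#S<L$, the numbers $\#(S\cap S')$ for all $S'\in\Sigma_{t-1}$.

This is a finite partition into sets of $\mathcal R_t$.

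Let $c\langle M\rangle$ and $c\langle M'\rangle$ lie in one block of $\Sigma_t$. For $S\in\Pi_{t-1}$, let $M_S$ and $M'_S$ be the parts of $M$ and $M'$ in $S$. If $\#S<L$, their members can be paired within blocks of $\Sigma_{t-1}$, so $M_S\approx M'_S$ by the induction hypothesis.

Otherwise, by the pigeonhole principle, $M_S$ has $K$ members that are $\sim$-equivalent to some $x\in S$, and $M'_S$ has $K$ members that are $\sim$-equivalent to some $x'\in S$. Repeated use of (9) gives
$$M_S\approx Kx\approx Kx+Kx'\approx Kx'\approx M'_S.$$
Summing over $S$ yields $M\approx M'$, so the two trees are interchangeable. This completes the induction and the proof of Theorem 3.7. ∎
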